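# Bootstrapping tail statistics to second order: best coupling constants for the tail quantile process, and coverage of intervals for the tail index and high quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Confidence statements about rare losses are often obtained by resampling all $n$ observations and recomputing a statistic of the largest $k$. For independent and identically distributed data, the bootstrap tail quantile process is known to lie within $o_P(1)$ of a Gaussian process, in the supremum norm with weight $s^{\gamma+1/2+\epsilon}$. We find the smallest error that any coupling can attain, including its constant. Let $\epsilon>1/4$, and suppose that the departure of the tail from generalized Pareto form contributes $o(r_k)$, where $r_k=k^{-1/4}(\log k)^{1/2}$. The error of the standard coupling is then asymptotic to $r_kM$, for an explicit Wiener functional $M$. The best coupling independent of the data has error $2^{-1/2}r_kM$, and the best of all couplings has error $\frac12(\sqrt3-1)r_kM$.

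We also treat heavy tails whose second-order function satisfies $kA(n/k)\to0$, with a negative second-order index in the case of high quantiles. The bootstrap distributions of the Hill and high-quantile estimators then have errors of exact order $k^{-1/4}$. Two-sided percentile intervals overcover at order $k^{-1/2}$, and an adjustment free of unknown parameters removes this term.

*Keywords:* Full-sample bootstrap; Tail quantile process; Optimal coupling; Hill estimator; High quantile; Coverage error

## 1 Introduction

A reinsurer who prices cover above the largest recorded claim must extrapolate from a small part of the data. The effective sample size is the number $k$ of upper order statistics used, and it is often modest. A consistency theorem therefore leaves open a practical question: how far is the bootstrap distribution from the distribution that it replaces?

Many tail estimators are functionals of the tail quantile process, whose weighted Gaussian approximation is due to Drees (1998). Litvinova and Silvapulle (2018) proved the bootstrap counterpart, under the joint law of sample and resample, and applied it to the Hill estimator and high quantiles. Litvinova and Silvapulle (2020) gave conditional consistency results for moment estimators. De Haan and Zhou (2024) obtained a bootstrap expansion of the same kind and also studied block maxima. These are first-order results, with remainder $o_P(1)$.

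More is known about accuracy for uniform samples and central quantiles. Csörgő and Mason (1989) approximated the bootstrap uniform quantile process at every polynomial rate with exponent below $1/4$. For one central quantile, the bootstrap distribution has error of order $n^{-1/4}$ (Singh 1981; Falk and Reiss 1989), and the coverage error has order $n^{-1/2}$ (Falk and Kaufmann 1991). For the tail index, Cheng and Peng (2001) expanded the coverage of normal intervals. Guillou (2000) showed that the subsample bootstrap is not second-order accurate; see also El-Nouty and Guillou (2000).

We first add a second term to the expansion of Litvinova and Silvapulle (2018), under assumptions that include theirs. Our main result, Theorem 2, then solves the optimal coupling problem for weights with $\epsilon>1/4$ and sufficiently regular tails. The best constant is $2^{-1/2}$ for the conditional bootstrap law and $(\sqrt3-1)/2$ for the unconditional law. The standard coupling has constant $1$, so it attains neither. Finally, for heavy tails and under explicit bounds on the bias, we find the leading errors of bootstrap distributions and confidence intervals.

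Two ideas are borrowed. The limit for the standard coupling is an analogue of the Bahadur–Kiefer law (Kiefer 1970; Deheuvels and Mason 1990). The best coupling hides part of the bootstrap error in a Wiener process as a sparse drift. The permissible size of that drift is the threshold that appears in the detection of sparse normal mixtures (Ingster 1997; Donoho and Jin 2004).

## 2 Notation and preliminaries

Let $X_1,\dots,X_n$ be independent with distribution function $F$ and order statistics $X_{1,n}\le\dots\le X_{n,n}$. Put $U(t)=F^{\leftarrow}(1-1/t)$. A star refers to $n$ draws with replacement from the sample. We write $P$ for the joint probability, $P^*$ for probability given the sample, and $[x]$ for the integer part of $x$.

**Condition A.**

- (A.1) $k\to\infty$ and $k/n\to0$.
- (A.2) For some $\gamma\in\mathbb R$, $\rho\le0$, a positive function $a$, and a function $A(t)\to0$ of constant sign,
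$$\frac1{A(t)}\Big\{\frac{U(tx)-U(t)}{a(t)}-\frac{x^\gamma-1}\gamma\Big\}\to\int_1^xv^{\gamma-1}\int_1^vy^{\rho-1}\,dy\,dv\qquad(x>0).$$
- (A.2⁺) For some $\gamma>0$, and $\rho$ and $A$ of the same kind, $\{U(tx)/U(t)-x^\gamma\}/A(t)\to x^\gamma(x^\rho-1)/\rho$ for $x>0$.
- (A.3) $k^{1/2}A(n/k)=O(1)$.
- (A.4) $k^{1/2}A(n/k)\to0$.
- (A.5) $kA(n/k)\to0$.

For the quantile process we need only a bound on the increments of $U$.

**Condition B.** There are $\gamma\in\mathbb R$, $\delta>0$, $a_n>0$ and $e_n\ge0$ such that, for large $n$, $t=n/k$ and $1/2\le x\le y$,
$$\Big|\frac{U(ty)-U(tx)}{a_n}-\int_x^yv^{\gamma-1}dv\Big|\le e_n(x^{\gamma+\delta}+y^{\gamma+\delta})\{\log(y/x)+k^{-1/2}\}.$$

Under (A.1), Condition B holds for every $\delta>0$ in each of the following cases (Section S2).

1. (A.2) holds. Then $e_n=o(k^{1/2}|A(n/k)|)$, which tends to zero under (A.3).
2. $U$ is eventually absolutely continuous, with $U'(t)=ct^{\gamma-1}\{1+O(t^\rho)\}$, $c>0$ and $\rho<0$. Then $e_n=O\{(n/k)^\rho\}$. Student and Fréchet distributions are examples.

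For $1/k\le s\le1$, define
$$Q_n(s)=s^{\gamma+1}k^{1/2}\,\frac{X_{n-[ks],n}-U\{n/(ks)\}}{a_n},\qquad Q_n^*(s)=s^{\gamma+1}k^{1/2}\,\frac{X^*_{n-[ks],n}-X_{n-[ks],n}}{a_n}.$$
Put
$$\|f\|_\epsilon=\sup_{1/k\le s\le1}s^{\epsilon-1/2}|f(s)|,\qquad r_k=k^{-1/4}(\log k)^{1/2}.$$
On $[1/k,1]$, Theorem 5 of Litvinova and Silvapulle (2018) amounts to $\|Q_n^*-B_n\|_\epsilon=o_P(1)$ for suitable Wiener processes $B_n$.

A *coupling* is any sequence of standard Wiener processes $\tilde B_n$ on an extension of the probability space. It is *conditional* if $\tilde B_n$ is independent of $X_1,\dots,X_n$. Conditional couplings approximate the law of $Q_n^*$ under $P^*$. General couplings approximate its law under $P$.

## 3 Second order behaviour of the full-sample bootstrap

All proofs are in the Supplementary Materials. We begin with a two-term expansion.

**Theorem 1.** *Suppose that (A.1) and Condition B hold, and let $\epsilon>\delta$. On a suitable probability space there are a two-sided Wiener process $W_n$ and a Wiener process $B_n$, with $B_n$ independent of $(W_n,X_1,\dots,X_n)$, such that*
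$$\|Q_n-W_n\|_\epsilon+\|Q_n^*-B_n-R_n\|_\epsilon=O_P\big(k^{-\min(\epsilon,2/5)}+e_n\big),\tag1$$
*where $R_n(s)=W_n\{s-k^{-1/2}B_n(s)\}-W_n(s)$. Moreover,*
$$\|R_n\|_\epsilon=\begin{cases}O_P(k^{-\epsilon}),&\epsilon<1/4,\\ O_P\{r_k(\log\log k)^{1/4}\},&\epsilon=1/4,\\ O_P(r_k),&\epsilon>1/4.\end{cases}$$
*For every coupling, $k^\epsilon\|Q_n^*-\tilde B_n\|_\epsilon$ is bounded away from zero in probability.*

Thus $k^{-\epsilon}$ is the best order when $\epsilon<1/4$ and $e_n=O(k^{-\epsilon})$. We make no claim of sharpness at $\epsilon=1/4$. For $\epsilon>1/4$, put
$$M_n=\sup_{0<s\le1}s^{\epsilon-1/2}|B_n(s)|^{1/2},\qquad c_*=\frac{\sqrt3-1}2.$$
The variable $M_n$ is almost surely finite and positive, and its law does not depend on $n$.

**Theorem 2.** *Suppose that the conditions of Theorem 1 hold, with $\epsilon>1/4$ and $e_n=o(r_k)$.*

*(a) The coupling of Theorem 1 satisfies $\|Q_n^*-B_n\|_\epsilon=r_k\{M_n+o_P(1)\}$.*

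*(b) Every conditional coupling satisfies*
$$\|Q_n^*-\tilde B_n\|_\epsilon\ge r_k\{2^{-1/2}M_n+o_P(1)\},$$
*and some conditional coupling gives equality.*

*(c) Every coupling satisfies*
$$\|Q_n^*-\tilde B_n\|_\epsilon\ge r_k\{c_*M_n+o_P(1)\},$$
*and some coupling gives equality.*

By (1), $Q_n$ is within $o_P(r_k)$ of a Wiener process. Hence (b) and (c) remain true with copies of $Q_n$ in place of $\tilde B_n$. They give the exact distance between the bootstrap process and the process that it imitates.

In case 1 above, $e_n=o(r_k)$ holds if $k^{1/2}A(n/k)=O(r_k)$. In case 2 it holds if $k^{1/4}(n/k)^\rho=O(1)$, which allows $k$ well beyond the usual range $k^{1/2}(n/k)^\rho=O(1)$.

We turn to heavy tails. The Hill estimator is
$$\hat\gamma=k^{-1}\sum_{i=0}^{k-1}\log(X_{n-i,n}/X_{n-k,n}).$$
The high quantile $x_{p_n}=U(1/p_n)$ is estimated by $\hat x_{p_n}=X_{n-k,n}d_n^{\hat\gamma}$, where $d_n=k/(np_n)$. We treat both through $\hat\psi=\hat\gamma+\kappa\log X_{n-k,n}$, in two settings.

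- *Tail index:* $\kappa=0$ and $\psi=\gamma$.
- *High quantile:* $\kappa=1/\log d_n$ and $\psi=\kappa\log x_{p_n}$, so that $\hat\psi=\kappa\log\hat x_{p_n}$.

An estimator is set to zero if it involves an undefined logarithm. Let $\Phi$ and $\phi$ be the standard normal distribution function and density.

**Theorem 3.** *Suppose that (A.1), (A.2⁺) and (A.4) hold. For the high quantile, suppose also that $\rho<0$ and $d_n\to\infty$. Put $\lambda_n=k^{1/2}A(n/k)/\{\gamma(1-\rho)\}$. Then, uniformly in $x$,*
$$P^*\{k^{1/2}(\hat\psi^*-\hat\psi)\le\gamma x\}-P\{k^{1/2}(\hat\psi-\psi)\le\gamma x\}=\phi(x)(\lambda_n+k^{-1/4}\mathcal N_n)+o_P(|\lambda_n|+k^{-1/4}),$$
*where $\mathcal N_n$ converges in distribution to $N\{0,(\sqrt2-1)/\sqrt\pi\}$.*

Let $\hat\psi_p^*$ be the $p$-quantile of $\hat\psi^*$ under $P^*$.

**Theorem 4.** *Suppose that the conditions of Theorem 3 and (A.5) hold. Let $z=\Phi^{-1}(p)$. Uniformly for $p$ in compact subsets of $(0,1)$,*
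$$P(\psi\le\hat\psi_p^*)=p+\frac{\phi(z)}{k^{1/2}}\Big(\frac z{\sqrt\pi}-\frac{z^2}3-\frac76\Big)+o(k^{-1/2}),$$
$$P(\psi\le2\hat\psi-\hat\psi^*_{1-p})=p+\frac{\phi(z)}{k^{1/2}}\Big(\frac12-z^2-\frac{(\sqrt2-1)z}{\sqrt\pi}\Big)+o(k^{-1/2}).$$
*The same expansions hold with strict inequalities.*

## 4 Application to two-sided intervals

Assume the conditions of Theorem 4, and let $z=\Phi^{-1}(1-\alpha/2)$. Up to $o(k^{-1/2})$, the equal-tailed percentile and basic intervals for $\psi$ have respective coverages
$$1-\alpha+\frac{2z\phi(z)}{(\pi k)^{1/2}}\qquad\text{and}\qquad1-\alpha-\frac{2(\sqrt2-1)z\phi(z)}{(\pi k)^{1/2}}.$$
At the 95% level, the error terms are $0.129k^{-1/2}$ and $-0.054k^{-1/2}$. The first formula also applies to the percentile interval for $x_{p_n}$ itself, since that method commutes with increasing transformations.

Taking the percentile limits at levels $\Phi[\pm z\{1-(\pi k)^{-1/2}\}]$ gives coverage $1-\alpha+o(k^{-1/2})$. These are asymptotic statements; we report no simulations.

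# Supplementary Materials

Sections S1 and S2 collect known results and their immediate consequences. Section S3 contains the new lemmas, and Section S4 proves the theorems. "With high probability" means with probability tending to one. Symbols introduced inside a proof are local to it.

## S1 Some known results on quantile processes and Wiener processes

Let $\Gamma_j/n$ and $\Gamma_j'/n$, $1\le j\le n$, be the increasing order statistics of two independent uniform samples. Put $T_j=\lceil\Gamma_j'\rceil$. Following Csörgő and Mason (1989), we may take
$$X_{n-j+1,n}=U(n/\Gamma_j),\qquad X^*_{n-j+1,n}=U(n/\Gamma_{T_j}).$$

Theorem 2.1 of Csörgő *et al.* (1986), with exponent $2/5$, provides Brownian bridges $\mathbb B_n$ such that
$$\sup_{1\le u\le n-1}u^{-1/10}|u-\Gamma_{\lceil u\rceil}-n^{1/2}\mathbb B_n(u/n)|=O_P(1).$$
On $[0,2k]$, the process $n^{1/2}\mathbb B_n(\cdot/n)$ and a Wiener process have the same law given their endpoint, and the ratio of the endpoint variances tends to one. Their total variation distance therefore tends to zero, so they can be made equal with high probability. This gives independent pairs $(\Gamma,W)$ and $(\Gamma',B)$, with $W$ and $B$ Wiener processes depending on $n$, such that
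$$u-\Gamma_{\lceil u\rceil}=W(u)+O_P(u^{1/10}),\qquad u-\Gamma'_{\lceil u\rceil}=B(u)+O_P(u^{1/10}),\tag{S.1}$$
uniformly on $[1,2k]$. Extend $W$ to the whole line, and put $W_n(s)=k^{-1/2}W(ks)$ and $B_n(s)=k^{-1/2}B(ks)$.

We use three standard bounds for a Wiener process. The Gaussian maximal inequality and the Borel–Cantelli lemma give, uniformly in $u$ and $v$,
$$|W(u)-W(v)|=O_P(1)\{(1+|u-v|)\log(2+|u|+|v|)\}^{1/2}.\tag{S.2}$$
The laws of the iterated logarithm give, for each $\eta>0$ and uniformly on $[1,k]$,
$$|W(u)|=O_P(1)\,u^{1/2}\min\big[\{\log\log(u+16)\}^{1/2},\,(k/u)^\eta\big].\tag{S.3}$$
Lévy's modulus of continuity gives, for fixed $h>0$ and $T\to\infty$,
$$\sup_{|u|,|v|\le2T,\ |u-v|\le h}|W(u)-W(v)|=\{h^{1/2}+o_P(1)\}(2\log T)^{1/2}.\tag{S.4}$$

**Innovation theorem** (Liptser and Shiryaev 2001, Theorem 7.12). Let $\beta$ be a Wiener process and $u$ a bounded measurable process independent of it. Put $Y(t)=\beta(t)+\int_0^tu$ and $\hat u(t)=E\{u(t)\mid\mathcal F_t^Y\}$. Then $Y(t)-\int_0^t\hat u$ is a Wiener process adapted to $Y$.

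**Esseen's expansion** (Feller 1971, Section XVI.4; Singh 1981). Let the laws $G_k$ converge weakly to the standard exponential law and have bounded fourth moments. The standardized mean of $k$ independent draws from $G_k$ has distribution function
$$\Phi(x)+k^{-1/2}q(x)+o(k^{-1/2}),\qquad q(x)=(1-x^2)\phi(x)/3,\tag{S.5}$$
uniformly in $x$. The proof for a fixed nonlattice law applies, because the first three moments converge and the characteristic functions converge uniformly on compact sets.

## S2 Some consequences of second-order regular variation

Assume (A.2). Theorem 2.3.6 of de Haan and Ferreira (2006) provides $a_0$, $A_0$ and $\Psi_{\gamma,\rho}$, with $A_0=O(|A|)$, such that for every $\delta>0$ and uniformly in $x\ge1/2$,
$$\frac{U(tx)-U(t)}{a_0(t)}=\frac{x^\gamma-1}\gamma+A_0(t)\{\Psi_{\gamma,\rho}(x)+o(1)x^{\gamma+\delta}\}.$$
Here $|\Psi'_{\gamma,\rho}(x)|\le Cx^{\gamma+\delta-1}$. Subtract the expansions at $x$ and $y$, and use
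$$\int_x^yv^{\gamma+\delta-1}dv\le(x^{\gamma+\delta}+y^{\gamma+\delta})\log(y/x).$$
This gives Condition B with $a_n=a_0(n/k)$ and $e_n=O(|A|)+o(k^{1/2}|A|)$, which is case 1. Case 2 follows by integrating $U'$, with $a_n=c(n/k)^\gamma$.

Under (A.2⁺), the corresponding bound is
$$L_t(x):=\log\frac{U(tx)}{U(t)}-\gamma\log x=A(t)\Big\{\frac{x^\rho-1}\rho+o(1)x^{\rho+\delta}\Big\},\tag{S.6}$$
again for every $\delta>0$ and uniformly in $x\ge1/2$; see the proof of their Theorem 3.2.5.

A superscript $0$ refers to the Pareto sample $n/\Gamma_j$, for which $\psi^0=1+\kappa\log(n/k)$.

**Lemma S.1.** *Under the conditions of Theorem 3, outside an event of probability $O(k^{-2})$,*
$$\hat\psi-\psi=\gamma(\hat\psi^0-\psi^0)+A(n/k)\{(1-\rho)^{-1}+o(1)\},$$
*with a deterministic bound on the $o(1)$ term. The same holds with $\hat\psi^*,\hat\psi^{0*}$ in place of $\hat\psi,\hat\psi^0$.*

*Proof.* Put $t=n/k$, and let $v_j$ denote $\Gamma_j$ or $\Gamma_{T_j}$, as appropriate. The left side minus the first term on the right equals
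$$k^{-1}\sum_{j\le k}L_t(k/v_j)-(1-\kappa)L_t(k/v_{k+1})-\kappa L_t(d_n).$$
The last term is absent for the tail index. For the high quantile it is $o\{|A(t)|\}$, since $\rho<0$ and $\kappa\to0$.

By Bernstein's inequality and $P(\Gamma_1<x)\le x$, outside an event of probability $O(k^{-2})$ we have $v_j\ge k^{-2}$ and $|v_j-j|\le k^{2/3}$ for all $j\le k+1$. Use (S.6) with $\delta=1/20$. The indices $j\le k^{3/4}$ contribute $O\{k^{-1/10}|A(t)|\}$. For the others, $v_j/j\to1$ uniformly. Hence $L_t(k/v_{k+1})=o\{|A(t)|\}$, and the average divided by $A(t)$ tends to $\int_0^1\rho^{-1}(s^{-\rho}-1)\,ds=(1-\rho)^{-1}$. □

## S3 Preliminary lemmas

### S3.1 The source of the constant $c_*$

**Lemma S.2.** *If $G$ has compact support and total variation at most $1$ on $\mathbb R$, then*
$$\{\|G\|_2^2+\|G(\cdot+1)-G\|_2^2\}^{1/2}-\|G\|_2\le c_*.$$

*Proof.* First take a finitely supported sequence $(x_j)$ with $\sum|x_{j+1}-x_j|\le1$. Put $y=(\sum x_j^2)^{1/2}$ and $d=\sum(x_{j+1}-x_j)^2$. We claim that
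$$d\le\min\{4y^2,\ y^2+1/4,\ 1/2\}.\tag{S.7}$$
The first bound is immediate. The third holds because no increment exceeds $1/2$ in absolute value.

For the second, split the sequence into maximal runs of constant strict sign, each extended by zero. Let run $i$ have total variation $2p_i$, largest absolute value $m_i\le p_i$, and associated quantities $d_i,y_i$. The variations add, so $\sum p_i\le1/2$. Also
$$d_i-y_i^2\le2p_im_i-m_i^2\le p_i^2,\qquad d\le\sum d_i+2\sum m_im_{i+1}.$$
Thus $d-y^2\le(\sum p_i)^2\le1/4$.

The right side of (S.7) is convex on $[0,12^{-1/2}]$, convex on $[12^{-1/2},1/2]$, and constant thereafter. Its values at the three endpoints are $0$, $1/3$ and $1/2$. The values of $c_*^2+2c_*y$ there are $0.133\ldots$, $0.345\ldots$ and $1/2$. Hence $d\le c_*^2+2c_*y$.

Apply this to $x_j=G(t+j)$ and integrate over $t\in[0,1)$. Jensen's inequality gives $\|G(\cdot+1)-G\|_2^2\le c_*^2+2c_*\|G\|_2$, which is the assertion. □

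In the rest of Section S3.1 and in Section S3.2, fix $b\in\{-1,1\}$. Put
$$Df(t)=\int_t^{t-b}f(v)\,dv,\qquad\varrho(a)=1-(1-a^2)^{1/2}.$$

**Lemma S.3.** *Let $\|f\|_2=a\le1$, let $J$ be a compact interval, and let $\eta>0$. There is $\chi\in C^1(J)$ with $\|\chi'\|_2\le\varrho(a)$ and $\sup_J|Df-\chi|\le c_*+\eta$.*

*Proof.* The set $\{\chi\in C^1(J):\|\chi'\|_2\le\varrho(a)\}$ is convex and is invariant under addition of constants. By the Hahn–Banach theorem, its uniform distance from $Df$ is
$$\sup_\mu\Big\{\int Df\,d\mu-\varrho(a)\|G\|_2\Big\},\qquad G(t)=\mu(-\infty,t].$$
Here $\mu$ ranges over signed measures on $J$ with total mass zero and total variation at most one. By Fubini's theorem, the expression in braces is at most
$$a\|G(\cdot+1)-G\|_2+(1-a^2)^{1/2}\|G\|_2-\|G\|_2.$$
The Cauchy–Schwarz inequality and Lemma S.2 bound this by $c_*$. □

### S3.2 Two couplings for a fixed lag

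Let $g$ and $w$ be independent Wiener processes, with $w$ two-sided. Put $\xi(t)=w(t-b)-w(t)$ and $\Lambda=(2\log T)^{1/2}$, and let $T\to\infty$. We seek Wiener processes $\tilde g$ on $[0,T]$ such that
$$\tilde g(T)-g(T)=o_P(1),\qquad P\Big\{\sup_{[0,T]}|g+\xi-\tilde g|\le c\Lambda\Big\}\to1.\tag{S.8}$$
Both constructions use only $g$, $w$ and independent randomization.

**Lemma S.4.** *For every $c>2^{-1/2}$, (S.8) can be achieved with $\tilde g$ independent of $w$.*

*Proof.* Fix $\eta>0$. Take an equally spaced grid $(t_i)$ from $0$ to $T$, with mesh between $\eta^2/2$ and $\eta^2$. At interior points put $x_i=\xi(t_i)$ and $\theta_i=(1+\eta)2^{-1/2}\Lambda$. At the two ends put $x_i=\theta_i=0$. For $i<l$ define
$$y_{il}=(|x_i-x_l|-\theta_i-\theta_l)_+,\qquad G(t)=\max_{i<l:\ t_i\le t\le t_l}\frac{y_{il}}{t_l-t_i}.$$

For two interior points, $\operatorname{var}(x_i-x_l)\le2$, so $Ey_{il}^2\le CT^{-(1+\eta)^2}$. For a pair containing an end, $Ey_{il}^2\le CT^{-1/2}$. Consequently
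$$E\int_0^TG^2\le\sum_{i<l}\frac{Ey_{il}^2}{t_l-t_i}=O\{(T^{-2\eta}+T^{-1/2})\log T\}\to0.$$

Following McShane's formula for Lipschitz extensions, set
$$\chi(t_i)=\min_l\Big\{x_l+\theta_l+\Big|\int_{t_i}^{t_l}G\Big|\Big\},$$
and interpolate linearly. Since $\int_{t_i}^{t_l}G\ge y_{il}$ for $i<l$, we have $|\chi(t_i)-x_i|\le\theta_i$. In particular, $\chi(0)=\chi(T)=0$. Also $\|\chi'\|_2\le\|G\|_2=o_P(1)$. By (S.4), with high probability,
$$\sup|\xi-\chi|\le(2^{-1/2}+4\eta)\Lambda.$$

Given $w$, the Cameron–Martin formula shows that the law of $g+\chi$ is within $\|\chi'\|_2$ of Wiener measure in total variation. A maximal coupling, performed conditionally on $w$, gives a Wiener process $\tilde g$ that is independent of $w$ and equals $g+\chi$ with high probability. Take $\eta$ small. □

**Lemma S.5.** *For every $c>c_*$, (S.8) can be achieved by a construction that uses $g$ and $w$ only on $[0,T]$.*

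*Proof.* **Step 1: parameters.** Fix $\eta\in(0,1/2)$. Put $h=\eta^2$ and $\Lambda_1=(1+\eta)\Lambda$. For $a\in[h,1]$ and $\upsilon\in[0,h/2]$, write $a_-=a-2\upsilon$ and $\varrho_+=\varrho(a)+2\upsilon$, and define
$$\mathcal I(a,\upsilon)=a_-^2+\frac{\max(a_-^2-\varrho_+^2-\upsilon,\,0)^2}{4\varrho_+^2}.$$
Since $a^2=2\varrho(a)-\varrho(a)^2$, we have $\mathcal I(a,0)=a^2+\{1-\varrho(a)\}^2=1$. By uniform continuity, we can fix $\upsilon>0$ such that
$$\mathcal I(a,\upsilon)\ge(1+\eta)^{-1}\qquad(h\le a\le1).\tag{S.9}$$
Put $\ell=2/\upsilon^2$. Constants below may depend on these parameters but not on $T$.

**Step 2: a sparse correction.** For the cells $((i-1)h,ih]$ contained in $[0,T]$, let
$$\zeta_i=\frac{w(ih)-w((i-1)h)}{h^{1/2}\Lambda_1}.$$
Call a cell *marked* if $|\zeta_i|>h$. Let $f$ equal $h^{-1/2}\zeta_i$ on each marked cell and zero elsewhere. Replacing $w$ by its linear interpolant changes $\xi$ by at most $\{2\eta+o_P(1)\}\Lambda$, by (S.4). Dropping the unmarked cells changes it by at most $\eta\Lambda_1$. Within distance $2$ of the ends, $\xi=O_P(1)$. So with high probability
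$$\sup_{[0,T]}|\xi-\Lambda_1Df|\le4\eta\Lambda_1.$$

Link two cells if their distance is at most $2\ell+2$. A *cluster* is a connected component of the marked cells. A connected set $\mathcal C$ of cells is *admissible* if it has at most $\lceil2/h^2\rceil$ members and lies farther than $\ell+1$ from both ends of $[0,T]$. There are $O(T)$ admissible sets, and finitely many up to translation.

Cells are marked independently, each with probability at most $2T^{-h^2}$. The vector $\zeta_{\mathcal C}=(\zeta_i)_{i\in\mathcal C}$ of an admissible set has Euclidean norm above $1$ with probability $T^{-(1+\eta)^2+o(1)}$. By union bounds, with high probability every cluster is admissible and satisfies $|\zeta_{\mathcal C}|\le1$.

For each admissible $\mathcal C$, partition $\{x\in\mathbb R^{\mathcal C}:|x|\le1,\ \min|x_i|>h\}$ into finitely many Borel sets $S$ of diameter at most $\upsilon$. Choose a point of $S$. Let $a\in[h,1]$ be its norm and $f_S$ the corresponding step function, so that $\|f_S\|_2=a$.

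Apply Lemma S.3 to $f_S$ on the closed $1$-neighbourhood of the convex hull of $\mathcal C$. At the ends of this interval, and beyond them, $Df_S$ vanishes. Extend the approximating function linearly to zero over a length $\ell$ on each side. The result $\chi_S$ satisfies
$$\sup_{\mathbb R}|Df_S-\chi_S|\le c_*+\eta,\qquad\|\chi_S'\|_2\le\varrho(a)+\upsilon.$$
Make all choices invariantly under translation, so that only finitely many shapes occur.

Let $E_{\mathcal C,S}$ be the event that $\mathcal C$ is a cluster and $\zeta_{\mathcal C}\in S$. Put
$$\chi=\Lambda_1\sum_{\mathcal C,S}1_{E_{\mathcal C,S}}\,\chi_S.$$
Distinct clusters give disjoint supports, and $\chi(0)=\chi(T)=0$. With high probability,
$$\sup_{[0,T]}|\xi-\chi|\le(c_*+6\eta)\Lambda_1.\tag{S.10}$$
It remains to find a Wiener process uniformly within $o_P(1)$ of $g+\chi$.

**Step 3: the Wiener process.** Let $\vartheta=1/\log T$. For a Wiener process $\beta$, put $\mathcal O\beta(t)=\int_0^te^{-\vartheta(t-v)}d\beta(v)$. The causal filter taking $d\beta$ to $d(\mathcal O\beta)$ has transfer function $i\omega/(i\omega+\vartheta)$, so it is a contraction in $L^2$. The Wiener covariance minus the covariance of $\mathcal O\beta$ is therefore nonnegative definite. By randomizing given $g$, we may write
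$$g=g_0+\mathcal O\beta,$$
where $g_0$ is a continuous Gaussian process and $g_0,\beta,w$ are independent.

Put $u=\chi'+\vartheta\chi$ and $Y=\beta+\int_0^\cdot u$, so that $\mathcal OY=\mathcal O\beta+\chi$. By the innovation theorem, $\tilde\beta=Y-\int_0^\cdot\hat u$ is a Wiener process. It is a function of $Y$, and hence is independent of $g_0$. Thus $\tilde g=g_0+\mathcal O\tilde\beta$ is a Wiener process, and
$$\tilde g(t)=g(t)+\chi(t)-\int_0^te^{-\vartheta(t-v)}\hat u(v)\,dv.\tag{S.11}$$

**Step 4: no cluster can be recognised from $Y$.** Fix $(\mathcal C,S)$ and put $u_S=\chi_S'+\vartheta\chi_S$. For large $T$ we have $\|u_S\|_2\le\varrho_+$. Define
$$\pi=P(E_{\mathcal C,S}\mid Y,\ \zeta_i:i\notin\mathcal C).$$

Condition on the $\zeta_i$ outside $\mathcal C$. If one of the outside cells linked to $\mathcal C$ is marked, then $\pi=0$. Otherwise, compare the event $\zeta_{\mathcal C}\in S$ with the event that no cell of $\mathcal C$ is marked. The other clusters are the same on both events, so the two drifts differ by exactly $\Lambda_1u_S$. For large $T$, the first event has prior probability at most $\frac12\exp(-a_-^2\Lambda_1^2/2)$, and the second at least $\frac12$.

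The probability $\pi$ is at most the ratio of the two posterior probabilities. By the Bayes and Cameron–Martin formulas, on $E_{\mathcal C,S}$,
$$\pi\le\exp\Big\{-\tfrac12a_-^2\Lambda_1^2+\Lambda_1\int u_S\,d\beta+\tfrac12\varrho_+^2\Lambda_1^2\Big\}.$$
Put $\varepsilon_T=\exp(-\upsilon\Lambda_1^2/2)$. The stochastic integral is independent of $E_{\mathcal C,S}$, and is centred normal with variance at most $\varrho_+^2$. Hence, by (S.9),
$$E(\pi-\varepsilon_T)_+\le P(E_{\mathcal C,S},\ \pi>\varepsilon_T)\le\exp\{-\tfrac12\Lambda_1^2\,\mathcal I(a,\upsilon)\}\le T^{-1-\eta}.$$
By Jensen's inequality, the same bound holds with $P(E_{\mathcal C,S}\mid\mathcal F_t^Y)$ in place of $\pi$ on the left.

The functions $u_S$ are uniformly bounded, and each $t$ lies in boundedly many of their supports. Therefore $|\hat u(t)|\le C\Lambda\{\varepsilon_T+y(t)\}$, where $y\ge0$ and $Ey(t)\le CT^{-1-\eta}$. The integral in (S.11) is then bounded, uniformly in $t$, by
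$$C\Lambda\Big(\frac{\varepsilon_T}\vartheta+\int_0^Ty\Big)=o_P(1).$$
Combine this with (S.10) and take $\eta$ small. □

### S3.3 The bootstrap distribution for a Pareto sample

In this subsection $U(t)=t$, and either $\kappa=0$ or $\kappa\to0$. Put $\nu^2=1+\kappa^2(1-k/n)$.

Let $Y_j=\log(n/\Gamma_j)$ and $Y_{n+1}=0$. By Rényi's representation, the variables $E_j=j(Y_j-Y_{j+1})$ are independent standard exponentials. The excesses $Y_l-Y_{i+1}$, $l\le i$, are distributed as an ordered exponential sample. Their mean is $H_i=i^{-1}\sum_{l\le i}E_l$. Write their empirical variance as $H_i^2(1+2\tau_i)$. Then $E\tau_i=-1/(i+1)$.

The variable $\Upsilon=k^{1/2}\{Y_{k+1}-\log(n/k)\}$ is a sum of independent terms, because $Y_{k+1}=\sum_{l>k}E_l/l$. It has mean $O(k^{-1/2})$, variance $1-k/n+O(1/k)$ and bounded moments. The third absolute central moments of its terms sum to $O(k^{-1/2})$. Lindeberg's replacement method gives, uniformly in $x$,
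$$E\Phi(x\pm\kappa\Upsilon)=\Phi(x/\nu)+O(\kappa k^{-1/2}).\tag{S.12}$$

Put $L=\lceil k^{1/2}\log k\rceil$, $K=k+L$ and $H=H_K$. For $k-L-1\le i\le K$, define
$$\Sigma_i=\sum_{l\le i}(E_l/H-1),\qquad D_i=k^{-1/2}(\Sigma_i-\Sigma_k).$$
Let $\mathcal E=\sigma(E_l/H:l\le K)$. Then $\mathcal E$, $H$ and $Y_{K+1}$ are independent, and $\Sigma_i,D_i,\tau_i$ are $\mathcal E$-measurable.

We use three conventions.

- An event is *negligible* if its probability is $O(k^{-m})$ for every $m$.
- A term is $\tilde O(k^{-a})$ if, for each $\eta>0$, it is bounded by $k^{\eta-a}$ outside a negligible event.
- The symbol $\mathrm{rem}$ denotes a term bounded, outside a negligible event, by an $\mathcal E$-measurable variable that is $\tilde O(k^{-1/2})$ and has mean $o(k^{-1/2})$.

Since $\Sigma_K=0$, Rosenthal's inequality gives, uniformly over the above range of $i$,
$$\Sigma_i=\tilde O(k^{1/4}),\qquad D_i=\tilde O(k^{-1/4}),\qquad\tau_i=\tilde O(k^{-1/2}).$$
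These variables are bounded by powers of $k$, so negligible events may be ignored in their moments. With $h_i=\sum_{l\le i}1/l$, the definitions and summation by parts give
$$\frac{H_i}H=1+\frac{\Sigma_i}i,\qquad\frac{Y_{k+1}-Y_{i+1}}H=h_i-h_k+\frac{\Sigma_i-\Sigma_k}k+\tilde O(k^{-5/4}).\tag{S.13}$$

The Dirichlet moment formulas give $E\Sigma_i=0$ and $E\Sigma_i\Sigma_j=(i\wedge j)(K-i\vee j)/(K+1)$. Hence
$$\begin{aligned}kE(D_iD_j)&=\tfrac12(|i-k|+|j-k|-|i-j|)+O(\log^2k),\\k^{1/2}E(\Sigma_kD_i)&=-(i-k)_++O(\log^2k).\end{aligned}\tag{S.14}$$

Let $\theta=\Gamma'_{k+1}$, $J=\lceil\theta\rceil-1$ and $\zeta=k^{1/2}(h_J-h_k)$. The event $|\theta-k|>L$ is negligible. Let $E_\circ$ denote integration over $\theta$ alone, conditionally on $|\theta-k|\le L$. Under $E_\circ$, the variable $k^{-1/2}(J-k)$ is asymptotically standard normal and has bounded moments. Put $\bar D=E_\circ D_J$ and $\bar V=E_\circ D_J^2-\bar D^2$. By (S.14),
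$$k^{1/2}E\bar D^2\to\frac{\sqrt2-1}{\sqrt\pi},\qquad k^{1/2}E\bar V\to\frac1{\sqrt\pi}.\tag{S.15}$$

Finally, with $y=x+\kappa\zeta$, define
$$\ell(x)=E_\circ\big[\{(1-\kappa)D_J+\tau_Jy\}\phi(y)\big].$$
This function and its derivatives are $\tilde O(k^{-1/4})$, and $E\ell(x)=O(1/k)$. By (S.14) and $\kappa\to0$,
$$\big\|\sup_x|\ell^{(j)}(x)-\phi^{(j)}(x)\bar D|\big\|_{L^2(P)}=o(k^{-1/4})\qquad(j=0,1).\tag{S.16}$$

**Lemma S.6.** *Let $F^*$ be the distribution function of $k^{1/2}(\hat\psi^*-\hat\psi)/H$ under $P^*$. Uniformly in $x$,*
$$F^*(x)=\Phi(x/\nu)-\ell(x)+\tfrac12\phi'(x)E_\circ D_J^2+k^{-1/2}\{\tfrac12\phi(x)+q(x)\}+\mathrm{rem}.\tag{S.17}$$
*Uniformly for bounded $z$, its $\Phi(z)$-quantile is $\nu z+\omega(z)+\mathrm{rem}$, where*
$$\omega(z)=\frac{\nu\,\ell(\nu z)}{\phi(z)}+\frac z2\bar V+k^{-1/2}\Big(\frac{z^2-1}3-\frac12\Big).$$

*Proof.* Given $\theta$, the variables $\Gamma'_1,\dots,\Gamma'_k$ form an ordered uniform sample on $(0,\theta)$. Given also the data, $\hat\gamma^*$ is therefore a mean of $k$ independent variables. Their common law puts mass $1/\theta$ at each excess $Y_l-Y_{J+1}$, $l\le J$, and the remaining mass at zero.

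By (S.13), the conditional mean and standard deviation of $k^{1/2}(\hat\psi^*-\hat\psi)/H$ are
$$\begin{aligned}\mu&=k^{1/2}\{(J/\theta)H_J-H_k-\kappa(Y_{k+1}-Y_{J+1})\}/H\\&=-\kappa\zeta+(1-\kappa)D_J-k^{-1/2}(\theta-J)+\tilde O(k^{-3/4}),\\\sigma&=1+\tau_J+\tilde O(k^{-3/4}).\end{aligned}$$

Outside a negligible event, all the laws with $|\theta-k|\le L$ have fourth moment at most $25$ and lie within Kolmogorov distance $k^{-1/4}$ of the exponential law. This follows from the Rosenthal and Dvoretzky–Kiefer–Wolfowitz inequalities. Since (S.5) holds along every sequence of such laws, its remainder is uniform over them.

Evaluate (S.5) at $(x-\mu)/\sigma$ and expand around $y=x+\kappa\zeta$. The derivatives involved are bounded uniformly in $y$. We obtain
$$F^*(x)=E_\circ\Phi(y)-\ell(x)+E_\circ\big[\tfrac12(1-\kappa)^2D_J^2\phi'(y)+k^{-1/2}\{(\theta-J)\phi(y)+q(y)\}\big]+\mathrm{rem}.$$

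Now $\zeta=k^{1/2}\log(\theta/k)+O(k^{-1/2})$, and $k^{1/2}\log(\theta/k)$ has the law of $-\Upsilon$. So (S.12) evaluates the first term. Setting $\kappa=0$ in the last expectation costs at most $C\kappa E_\circ\{(1+|\zeta|)(D_J^2+k^{-1/2})\}$, which is a $\mathrm{rem}$ term. Also $E_\circ(\theta-J)\to1/2$, because $\theta$ has a unimodal density whose maximum tends to zero. This proves (S.17).

Write $\omega=\omega_1+\omega_2$, where $\omega_1=\nu\ell(\nu z)/\phi(z)$. Substitute $x=\nu z+\omega$ in the explicit part of (S.17), and expand. The term $\phi(z)\omega_1/\nu$ cancels $\ell(\nu z)$. By (S.16), what remains is
$$\Phi(z)+\phi(z)\omega_2+\tfrac12\phi'(z)\bar V+k^{-1/2}\{\tfrac12\phi(z)+q(z)\}+\mathrm{rem}=\Phi(z)+\mathrm{rem}.$$
The explicit part has derivative $\nu^{-1}\phi(x/\nu)+\tilde O(k^{-1/4})$, which is bounded away from zero near $\nu z$. The quantile expansion follows. □

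## S4 Proofs of the theorems

### S4.1 Proof of Theorem 1

All bounds are uniform in $u=ks\in[1,k]$. Let $j=[u]+1$. Taking right limits in (S.1) gives
$$\Gamma_j=u-W(u)+O_P(u^{1/10}),\qquad T_j=u-B(u)+O_P(u^{1/10}).$$
With high probability $T_{k+1}\le2k$, so (S.1) also applies at $T_j$. Using (S.2) to replace $W(T_j)$ by $W\{u-B(u)\}$, we get
$$\Gamma_j-\Gamma_{T_j}=B(u)+R(u)+O_P(u^{1/10}),\qquad R(u)=W\{u-B(u)\}-W(u).$$
By (S.2) and (S.3), for every $\eta>0$,
$$|R(u)|=O_P(1)\,u^{1/4}\{\log(u+2)\}^{1/2}\min\big[\{\log\log(u+16)\}^{1/4},\,s^{-\eta}\big].\tag{S.18}$$

Let $(v_1,v_2)$ be $(u,\Gamma_j)$ in the case of $Q_n$, and $(\Gamma_j,\Gamma_{T_j})$ in the case of $Q_n^*$. Then $v_i-u=O_P(u^{11/20})$ and $v_1-v_2=O_P(u^{1/2}s^{-\eta})$. Since $1/\Gamma_1=O_P(1)$, both $v_i/u$ and $u/v_i$ are $O_P(1)$. With high probability, $v_i\le2k$ throughout.

Apply Condition B at $k/v_1$ and $k/v_2$. The process in question equals
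$$k^{-1/2}\int_{v_2}^{v_1}(u/v)^{\gamma+1}dv+O_P(e_ns^{1/2-\delta-\eta}).$$
The integrand is $1+O_P(u^{-9/20})$, so the integral is $v_1-v_2+O_P(u^{1/10})$. Multiply by $s^{\epsilon-1/2}$ and take $\eta=\epsilon-\delta$. This proves (1). The bounds on $R_n(s)=k^{-1/2}R(ks)$ follow from (S.18).

For the last assertion, $s^{-\gamma-1}Q_n^*(s)$ is constant on $[1/k,2/k)$. Hence, for some $c>0$,
$$k^\epsilon\|Q_n^*-\tilde B_n\|_\epsilon\ge ck^{1/2}\big|\tilde B_n(1/k)-(2/3)^{\gamma+1}\tilde B_n\{3/(2k)\}\big|.$$
The right side is the absolute value of a nondegenerate normal variable whose law is free of $n$. □

*Remark.* Theorem 5 of Litvinova and Silvapulle (2018) also covers $s<1/k$, and subtracts $X^*_{n,n}-X_{n,n}$ when $\gamma<-1/2$. Under (A.1)–(A.3), Condition B gives $k^{1/2}(X^*_{n,n}-X_{n,n})/a_n=O_P(k^{\gamma+1/2+\delta})$ for every $\delta>0$. Also $\sup_{s\le1/k}s^{\epsilon-1/2}|B_n(s)|=O_P(k^{-\epsilon})$. With $\delta$ small, both modifications contribute $o_P(1)$, so their statement follows from Theorem 1.

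### S4.2 Proof of Theorem 2

By (1), we may replace $Q_n^*$ by $B_n+R_n$. Put $N=k^{1/2}$ and $\Lambda=(2\log N)^{1/2}$, so that $r_k=N^{-1/2}\Lambda$. Define the independent Wiener processes
$$g(t)=N^{1/2}B_n(t/N),\qquad w(t)=N^{1/2}W_n(t/N),$$
and put $\xi_b(t)=w(t-b)-w(t)$. Then $N^{1/2}R_n(s)=\xi_{B_n(s)}(Ns)$.

**Freezing the lag.** Fix an integer $m$. For $1\le j<m$, let
$$I_j=(j/m,(j+1)/m],\qquad b_j=\{\lfloor mB_n(j/m)\rfloor+\tfrac12\}/m.$$
Let $R_{n,m}(s)=N^{-1/2}\xi_{b_j}(Ns)$ on $I_j$, and $R_{n,m}=0$ on $[0,1/m]$. Put
$$M_{n,m}=\max_j\,\sup_{s\in I_j}s^{\epsilon-1/2}|b_j|^{1/2}.$$

With probability tending to one as $m\to\infty$, uniformly in $n$, we have $|B_n(s)-b_j|\le m^{-1/2}\log m$ on every $I_j$. On this event, (S.4) bounds the contribution of $s>1/m$ to $r_k^{-1}\|R_n-R_{n,m}\|_\epsilon$ by
$$\max(1,m^{1/2-\epsilon})\,m^{-1/4}(\log m)^{1/2}+o_P(1).$$
By (S.18), the contribution of $s\le1/m$ is $O_P(1)m^{-\eta}$ for some $\eta>0$, with the $O_P(1)$ term free of $m$. Since $\epsilon>1/4$, both contributions vanish as $n\to\infty$ and then $m\to\infty$. Likewise $M_{n,m}-M_n\to0$ in probability as $m\to\infty$, uniformly in $n$.

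It therefore suffices to treat $R_{n,m}$ and $M_{n,m}$ for fixed $m$. The vector $(b_j)$ has countably many values and a law free of $n$. So a statement that holds with high probability for each fixed lag $b\ne0$ also holds for the lags $b_j$.

**Lower bounds, and part (a).** Fix $b\ne0$ and a subinterval $I$ of $I_j$. Choose a number of order $N$ of points $t$, spaced $3|b|$ apart, with $t$ and $t-2b$ in $NI$. Write $\nabla f(t)=f(t-b)-f(t)$. Each of the three families
$$\xi_b(t),\qquad\nabla\xi_b(t)=\nabla^2w(t),\qquad\nabla(g+\xi_b)(t)$$
consists of independent centred normal variables. The variances are $|b|$, $2|b|$ and $3|b|$. The largest absolute values are therefore asymptotic, in probability, to $|b|^{1/2}\Lambda$, $(2|b|)^{1/2}\Lambda$ and $(3|b|)^{1/2}\Lambda$.

The first family gives the lower bound for (a), and (S.4) gives the matching upper bound.

For (c), let $\tilde g(t)=N^{1/2}\tilde B_n(t/N)$. By (S.4), $\max|\nabla\tilde g|\le\{|b|^{1/2}+o_P(1)\}\Lambda$. The third family then gives
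$$2\sup_{NI}|g+\xi_b-\tilde g|\ge\{(\sqrt3-1)|b|^{1/2}+o_P(1)\}\Lambda.$$

For (b), choose among our points the $t^*$ that maximizes $|\nabla^2\{Q_n(\cdot/N)\}|$. It is a function of the sample. By (1), $N^{1/2}Q_n(\cdot/N)=w+o_P(\Lambda)$ on $NI$, so
$$|\nabla\xi_b(t^*)|=\{(2|b|)^{1/2}+o_P(1)\}\Lambda.$$
Each of $g$ and $\tilde g$ is independent of the sample, so $\nabla g(t^*)$ and $\nabla\tilde g(t^*)$ are $O_P(1)$. Thus
$$2\sup_{NI}|g+\xi_b-\tilde g|\ge\{(2|b|)^{1/2}+o_P(1)\}\Lambda.$$

In all three cases, take $I$ short and close to the point where the weight on $I_j$ is largest. This yields the lower bounds with $M_{n,m}$.

**Attainment.** Let $c>2^{-1/2}$ in case (b), and $c>c_*$ in case (c). Set $\tilde g=g$ on $[0,N/m]$. Construct the increments of $\tilde g$ on $NI_1,NI_2,\dots$ in turn, using the lag $b_j$ and fresh randomization. Use Lemma S.4 in case (b) and Lemma S.5 in case (c). Brownian scaling reduces a lag $b$ to $\pm1$, with $T=N/(m|b|)$ and $(2\log T)^{1/2}\sim\Lambda$.

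The lag $b_j$ is known at the start of $NI_j$. In case (c), the construction uses only the increments of $g$ and $w$ on $NI_j$, which are independent of the past. In case (b), the new increments are Wiener given the past, the whole of $w$, and the sample. Thus $\tilde g$ is a Wiener process, and in case (b) it is independent of the sample.

By (S.8), the discrepancies carried across the finitely many endpoints total $o_P(1)$. For $\tilde B_n(s)=N^{-1/2}\tilde g(Ns)$, we conclude that
$$\|B_n+R_{n,m}-\tilde B_n\|_\epsilon\le r_k\{cM_{n,m}+o_P(1)\}.$$
Let $m$ increase and $c$ decrease to its limiting value, sufficiently slowly with $n$. This gives the couplings asserted in (b) and (c). □

### S4.3 Proof of Theorem 3

Consider first the Pareto sample. Since $H=1+O_P(k^{-1/2})$, equations (S.15)–(S.17) give, uniformly in $x$,
$$P^*\{k^{1/2}(\hat\psi^*-\hat\psi)\le x\}=\Phi(x/\nu)-\phi(x)\bar D+o_P(k^{-1/4}).$$
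Also $k^{1/2}(\hat\psi-\psi)=k^{1/2}(H_k-1)+\kappa\Upsilon$, with independent terms. By (S.5) and (S.12), its distribution function is $\Phi(x/\nu)+O(k^{-1/2})$.

For general $F$, apply Lemma S.1. The variable $k^{1/2}(\hat\psi-\psi)/\gamma$ differs from its Pareto version by $\lambda_n\{1+o(1)\}$. The variable $k^{1/2}(\hat\psi^*-\hat\psi)/\gamma$ differs from its Pareto version by $o(|\lambda_n|)$. The exceptional event has conditional probability $O_P(k^{-2})$. The expansion follows with $\mathcal N_n=-k^{1/4}\bar D$.

Finally,
$$\bar D=k^{-1/2}\sum_lc_l(E_l-1)+\tilde O(k^{-1/2}),\qquad c_l=E_\circ1\{l\le J\}-1\{l\le k\}.$$
Here $|c_l|\le1$. With $J'$ an independent copy of $J$,
$$\sum_lc_l^2=E_\circ|J-k|-\tfrac12E_\circ|J-J'|\sim k^{1/2}(\sqrt2-1)/\sqrt\pi.$$
Lyapunov's theorem gives the limit law of $\mathcal N_n$. □

### S4.4 Proof of Theorem 4

We again begin with the Pareto sample. Put $Z=k^{1/2}(\psi-\hat\psi)/H$. By Lemma S.6, the two events in the theorem have the form
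$$Z\le\nu z+\Omega+\mathrm{rem},$$
with $\Omega=\omega(z)$ for the first and $\Omega=-\omega(-z)$ for the second.

**The law of $Z$.** Replacing $H$ by $H_k$ changes $Z$ by $\tilde O(k^{-3/4})$. After that replacement, the event $Z\le x$ reads
$$-k^{1/2}(H_k-1)\le(x+\kappa\Upsilon)/(1+xk^{-1/2}).$$
By independence, (S.5) and (S.12), uniformly for bounded $z$,
$$P(Z\le\nu z)=\Phi(z)-k^{-1/2}\phi(z)(2z^2+1)/3+o(k^{-1/2}).\tag{S.19}$$

**The effect of $\Omega$.** Put $c_n=1+\kappa(h_K-h_k)$. By (S.13), $Z=\Pi-\Xi+\tilde O(k^{-3/4})$, where
$$\Pi=k^{1/2}\{(\psi-\kappa Y_{K+1})/H-c_n\},\qquad\Xi=(1-\kappa)k^{-1/2}\Sigma_k.$$
The variable $\Pi$ is independent of $\mathcal E$. For bounded $x$ and large $n$, its distribution function is
$$\Psi_n(x)=P\Big\{k^{1/2}(H-1)\ge\frac{k^{1/2}(\psi-\kappa Y_{K+1}-c_n)-x}{c_n+xk^{-1/2}}\Big\}.$$
Here $c_n\to1$. The variable $k^{1/2}(\psi-\kappa Y_{K+1}-c_n)$ is $O_P(\kappa)$ and is independent of $H$. By Fourier inversion, the density of $k^{1/2}(H-1)$ and its first two derivatives converge uniformly to those of $\phi$. Hence the first three derivatives of $\Psi_n$ converge to those of $\Phi$, uniformly on compact sets.

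Condition on $\mathcal E$. Since $\Psi_n$ is uniformly Lipschitz on compact sets, $\mathrm{rem}$ terms change the probabilities by $o(k^{-1/2})$. This also covers strict inequalities. Both $\Xi$ and $\Omega$ are $\tilde O(k^{-1/4})$, so Taylor's formula gives
$$\begin{aligned}&P(Z\le\nu z+\Omega+\mathrm{rem})-P(Z\le\nu z)\\&\quad=E\{\Psi_n(\nu z+\Xi+\Omega)-\Psi_n(\nu z+\Xi)\}+o(k^{-1/2})\\&\quad=\Psi_n'(\nu z)E\Omega+\Psi_n''(\nu z)E(\Xi\Omega+\Omega^2/2)+o(k^{-1/2}).\end{aligned}\tag{S.20}$$

From $E\ell=O(1/k)$, (S.15) and (S.16),
$$k^{1/2}E\omega(z)\to\frac z{2\sqrt\pi}+\frac{z^2-1}3-\frac12,\qquad k^{1/2}E\omega(z)^2\to\frac{\sqrt2-1}{\sqrt\pi}.$$
By the second formula in (S.14),
$$k^{1/2}E\{\Xi\,\omega(z)\}=-\frac{\nu(1-\kappa)^2}{\phi(z)}E_\circ\Big\{\phi(\nu z+\kappa\zeta)\frac{(J-k)_+}{k^{1/2}}\Big\}+o(1)\to-\frac1{\sqrt{2\pi}}.$$
Thus $k^{1/2}E(\Xi\Omega+\Omega^2/2)$ tends to $-1/(2\sqrt\pi)$ for the first event, and to $(2\sqrt2-1)/(2\sqrt\pi)$ for the second. Substituting in (S.20) and adding (S.19) gives both expansions.

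**General $F$.** Apply Lemma S.1 with (A.5), followed by Markov's inequality. Outside a sample event of probability $O(1/k)$, two facts hold. First, $k^{1/2}(\psi-\hat\psi)/(\gamma H)$ differs from $Z$ by $o(k^{-1/2})$. Second, with conditional probability at least $1-1/k$, the variable $k^{1/2}(\hat\psi^*-\hat\psi)/(\gamma H)$ differs from its Pareto version by $o(k^{-1/2})$. Both error bounds are deterministic.

The conditional distribution function of the latter variable therefore also satisfies (S.17), and its quantiles have the expansion in Lemma S.6. The preceding calculation applies, with an additional error $o(k^{-1/2})$. □
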